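\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Supp}{\mathcal{S}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\gt}{x^\circ}
\newcommand{\cb}{\bar c}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1.}}

\title{Optimal Exponents for\\ Outlier-Robust Geometric Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

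\begin{abstract}
Geometric perception estimates a rotation, a pose, or another constrained variable from measurements of which only a fraction $\alpha$ are inliers. RANSAC generates about $\alpha^{-s}$ hypotheses, where $s$ is the size of a minimal set. We show that the true exponent is a fractional analogue $p\le s$, given by a linear program on the tangent spaces of the domain. It equals $3/2$ for rotation search ($s=2$), $2$ for non-planar point cloud registration ($s=3$), and $(k+1)/2$ for registration in $\R^k$ ($s=k$).

For every linear measurement model on a smooth algebraic domain of fixed dimension, and every bounded inlier distribution that identifies the unknown, we prove that (i)~$\Theta(\alpha^{-p})$ hypotheses are sufficient and, at small noise, necessary to reach an error proportional to the noise against adversarial outliers, and (ii)~a list containing such a hypothesis can be computed in time $\alpha^{-p}$, up to logarithms of the noise level. We also show that (iii)~for well-spread inliers, consensus maximization can be approximated to any fixed accuracy in time $\alpha^{-p-\delta}$ for every $\delta>0$, and (iv)~for 3D rotation search and registration this exponent is optimal under the Strong Exponential Time Hypothesis. The algorithms combine branch and bound with the endpoint Kakeya--Brascamp--Lieb inequality.
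\end{abstract}

\section{Introduction}

Many estimation problems in robotics and vision have the measurement model
\begin{equation}\label{eq:model}
y_i=A_i\T\gt+\epsilon_i,\qquad \|\epsilon_i\|\le\cb,\qquad y_i\in\R^{d_y},\qquad \gt\in\X\subset\R^{d_x},
\end{equation}
where $\X$ is a non-convex domain such as the set of rotations or poses. Only a fraction $\alpha$ of the $n$ measurements, the \emph{inliers}, follow~\eqref{eq:model}. The others are arbitrary. Carlone~\cite{Carlone} calls a condition on the inliers under which an algorithm provably succeeds an \emph{estimation contract}. This paper determines how the cost of honoring such a contract grows as $\alpha\to0$.

\para{The robust statistics lens}
When outliers are the majority, they can support a wrong estimate as convincingly as the inliers support the right one, so the estimator has to return a list. Carlone adapted list-decodable regression~\cite{KKK} to~\eqref{eq:model}, with a contract based on certifiable anti-concentration. He could not verify that contract numerically at high outlier rates. His practical variant has no guarantee and takes minutes on 50 measurements~\cite[\S8.5]{Carlone}. He asked how the domain constraint can strengthen the guarantees, how list decoding performs on other perception problems, what the worst outliers look like, and how to make the algorithms fast~\cite[\S9]{Carlone}.

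\para{The computer vision lens}
RANSAC~\cite{RANSAC} draws minimal sets of $s$ measurements until one consists of inliers. This produces about $\alpha^{-s}$ hypotheses, and scoring them costs a further factor of about $1/\alpha$. The minimal set size is therefore the usual measure of the difficulty of a problem.

\para{Contribution}
We show that the difficulty is governed by a different number. Call $J$ measurements \emph{$q$-transversal} at $x$ if
\begin{equation}\label{eq:trans}
\sum_{j=1}^J\dim(A_j\T V)\ \ge\ q\,\dim V\qquad\text{for every subspace $V$ of the tangent space at $x$.}
\end{equation}
For $q=1$ this says that the measurements determine $x$ to first order, as a minimal set does. For larger $q$ they determine it ``$q$ times over'', which may take fewer than $qs$ measurements. Let $p$ be the smallest ratio $J/q$ that the inlier distribution allows. Omitting logarithms of $1/\cb$, our results are as follows.
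\begin{itemize}
\item A list containing an estimate with error $O(\cb)$ can be found in time $O(\alpha^{-p})$ (Theorem~\ref{thm:list}). A constant number of inliers is enough.
\item At small noise, the optimal size of such a list is $\Theta(\alpha^{-p})$, with no logarithmic factor, for every bounded inlier distribution that identifies the unknown (Theorem~\ref{thm:opt}).
\item For well-spread inliers, a single estimate whose consensus nearly matches that of the ground truth can be found in time $O(\alpha^{-p-\delta})$, scoring included (Theorem~\ref{thm:mc}).
\item For 3D rotation search and registration, time $O(\alpha^{-p+\delta})$ for the latter task would refute the Strong Exponential Time Hypothesis (Theorem~\ref{thm:seth}).
\end{itemize}
Table~\ref{tab} lists the exponents. In 3D registration, RANSAC generates the optimal number of hypotheses exactly when the scene is planar. In high dimension, its exponent is almost twice the optimal one. All results are asymptotic in $\alpha$, with constants that depend on the dimension and on the contract.

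\begin{table}[h]\centering
\begin{tabular}{llcc}\toprule
Problem & Inlier points & RANSAC exponent $s$ & Optimal exponent $p$\\\midrule
3D rotation search & span $\R^3$ & $2$ & $3/2$\\
3D rotation search & span a plane & $2$ & $2$\\
3D registration & non-planar & $3$ & $2$\\
3D registration & planar, not collinear & $3$ & $3$\\
Rotation search in $\R^k$ & span $\R^k$ & $k-1$ & $k/2$\\
Registration in $\R^k$ & affinely span $\R^k$ & $k$ & $(k+1)/2$\\\bottomrule
\end{tabular}
\caption{Exponents of $1/\alpha$. The last column is derived in Section~\ref{sec:exponent}.}\label{tab}
\end{table}

\para{Paper structure}
Sections~\ref{sec:related}--\ref{sec:problem} cover related work, examples, preliminaries, and the problem statement. Section~\ref{sec:contracts} presents the algorithms and their contracts, and Section~\ref{sec:optimal} shows that they are optimal. Sections~\ref{sec:open} and~\ref{sec:concl} discuss open problems and conclude. The longer proofs are in the appendices.

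\section{Related Work}\label{sec:related}

\para{Outlier-robust estimation in robotics and computer vision}
One correspondence in rotation search, or two in registration, leaves a single free angle, which can be swept by interval stabbing, as in~\cite{GORE}. Combined with sampling, this gives running times of about $\alpha^{-2}$ and $\alpha^{-3}$. To our knowledge, these were the best worst-case bounds that do not grow polynomially with $1/\cb$. We reduce them to about $\alpha^{-3/2}$ and $\alpha^{-2}$.

Exact consensus maximization is polynomial in fixed dimension, with larger exponents~\cite{Enqvist}. Branch and bound with a list of surviving measurements in each cell goes back to Breuel~\cite{Breuel}. Aiger \emph{et al.}~\cite{Aiger19,Aiger21} improve its worst case to $n$ plus a power of the inverse resolution. Moment relaxations are often tight in experiments~\cite{YC}, and a basic relaxation for rotation search is analyzed in~\cite{PFV}. We do not use relaxations.

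\para{Outlier-robust estimation in robust statistics}
The algorithms of~\cite{KKK,RY} for list-decodable regression address growing dimension and unconstrained variables, and their running time is polynomial for fixed $\alpha$. We study the regime of most perception problems, where the dimension is fixed, $\alpha$ is small, and the error should not degrade with $\alpha$.

\para{Incidence geometry and join algorithms}
Condition~\eqref{eq:trans} is the finiteness condition for discrete Brascamp--Lieb inequalities~\cite{BCCT}. Our main external tool is the Kakeya version of these inequalities~\cite{BCT,Guth,Zhang,ZK}. Viewing correspondences as lines in a group of motions is the Elekes--Sharir framework used by Guth and Katz~\cite{GK}. Brascamp--Lieb inequalities have also been used to bound list sizes in coding theory~\cite{BCDZ}.

Our linear program and the boxes in our lower bound are modeled on those for database joins~\cite{AGM} and communication lower bounds~\cite{CDKSY}. The rule by which Algorithm~1 discards a large family adapts the heavy/light rule of worst-case optimal joins~\cite{NPRR}. Those works concern finitely many fixed projections and exact data. Here every measurement has its own matrix, the data are noisy, and the domain is curved.

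\section{Motivating Problems}

Throughout, $\M\subset\R^{d_x}$ is a nonsingular real algebraic set of pure dimension $d\ge1$, and the domain is $\X=\{x\in\M:\|x\|\le M_x\}$. After a common rescaling of the data and of $\cb$, we assume $\|A_i\|\le1$ in operator norm. We also assume $0<\cb\le1$.

\begin{example}[Rotation search]
The unknown is $R\in\mathrm{SO}(k)$, and the inliers are pairs with $b_i=Ra_i+\epsilon_i$ and $\|a_i\|\le1$.
\end{example}

\begin{example}[Point cloud registration]
The unknown is $(R,t)\in\mathrm{SE}(k)$ with bounded $t$, and the inliers satisfy $b_i=Ra_i+t+\epsilon_i$ and $\|a_i\|\le1$.
\end{example}

Both models are linear in the entries of the unknown. A tangent vector at $(R,t)$ has the form $(R\Omega,Rv)$ with $\Omega$ skew-symmetric, and $v=0$ in rotation search. We identify it with the \emph{twist} $\xi=(\Omega,v)$. Up to an invertible factor, $A_i\T$ maps it to the velocity
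\[
\xi(a_i)=\Omega a_i+v .
\]
Models that are polynomial in the unknown are also covered, since we may replace $x$ by its vector of monomials.

\section{Preliminaries on Kakeya--Brascamp--Lieb Inequalities}

\para{Notation}
We write $T_x\M$ for the tangent space, $B(z,r)$ for a Euclidean ball, and $\ell=\log_2(2/\cb)$. Constants may depend on the domain, on $d_y$, and on any parameter or distribution declared fixed. They never depend on $n$, $\alpha$, or $\cb$.

The following inequality bounds how often several varieties can pass transversally near a common point.

\begin{fact}[Endpoint Kakeya--Brascamp--Lieb inequality~\cite{ZK,Maldague}]\label{fact:KBL}
Let $T_0,\dots,T_J\subset\R^D$, $J\ge1$, be subspaces of positive dimension, and let $w_0,\dots,w_J>0$ satisfy
\begin{equation}\label{eq:BL}
\dim W\le\sum_j w_j\big(\dim W-\dim(W\cap T_j)\big)\qquad\text{for every subspace }W\subset\R^D.
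\end{equation}
There are neighborhoods $U_j$ of $T_j$ in the Grassmannian and a constant $C$ such that, for all $r>0$ and all algebraic varieties $H_j\subset\R^D$ with $\dim H_j=\dim T_j$,
\[
\frac1{r^D}\int_{\R^D}\prod_j\left(\frac{\operatorname{vol}(H_j'\cap B(z,r))}{r^{\dim T_j}}\right)^{w_j}dz\ \le\ C\prod_j(\deg H_j)^{w_j}.
\]
Here $H_j'$ is the set of smooth points of $H_j$ whose tangent space lies in $U_j$, and $\operatorname{vol}$ is its surface measure.
\end{fact}

Zorin-Kranich~\cite[Theorem 1.7]{ZK}, extending Zhang~\cite{Zhang}, states this as a sum over unit cubes, weighted by inverse truncated Brascamp--Lieb constants of the tangent spaces. Under~\eqref{eq:BL} these constants are bounded near $(T_j)$, uniformly in the truncation radius~\cite{Maldague}; see~\cite[Theorem 1.2 and \S1.3]{ZK}. Dilating, and averaging over translates of the grid, gives the form above. A union of $N$ distinct affine subspaces of equal dimension has degree $O(N)$.

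\section{Estimation Contracts: Problem Statement}\label{sec:problem}

We are given $\alpha$, $\cb$, and $n$ measurements $(y_i,A_i)$. An unknown set $\I$ of at least $\alpha n$ of them satisfies~\eqref{eq:model}. The noise and the outliers may be chosen by an adversary with full knowledge of the inliers and of $\gt$.

\begin{problem}[List-decodable estimation at the noise level]\label{prob:list}
For a fixed $\rho>0$, return a list of points of $\X$ that contains some $\hat x$ with $\|\hat x-\gt\|\le\rho\cb$.
\end{problem}

\begin{problem}[Approximate consensus maximization]\label{prob:mc}
For a fixed $\varepsilon\in(0,1)$, return one point $\hat x\in\X$ such that $\|y_i-A_i\T\hat x\|\le(1+\varepsilon)\cb$ for at least $(1-\varepsilon)|\I|$ indices $i$.
\end{problem}

In Problem~\ref{prob:mc}, the pair $(\gt,\I)$ can be any estimate and consensus set that satisfy the contract, in particular an optimal one.

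Algorithms have random access to the data and use unit-cost real arithmetic. Finding a point of $\X$ in a given cube, or reporting that there is none, is a polynomial problem of constant size. We count it as one operation, as one does for a minimal solver in RANSAC.

\section{Estimation Contracts for High Outlier Rates}\label{sec:contracts}

\subsection{The Transversality Contract}

\begin{definition}[Transversality]
A configuration $(x;A_1,\dots,A_J)$ with $x\in\M$ is \emph{$q$-transversal}, for an integer $q\ge1$, if~\eqref{eq:trans} holds for all subspaces $V\subset T_x\M$. It is \emph{$(q,\kappa)$-transversal} if it remains $q$-transversal when $x\in\M$ and each $A_j$ are moved by less than $\kappa$.
\end{definition}

Rank is lower semicontinuous and Grassmannians are compact, so $q$-transversality is an open condition. Hence all members of a compact set of $q$-transversal configurations are $(q,\kappa)$-transversal for a common $\kappa>0$. Moreover, $\dim(A\T V)\le\dim V$. Therefore $J\ge q$, and for $q\ge2$,
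\begin{equation}\label{eq:drop}
\text{deleting one matrix from a $(q,\kappa)$-transversal configuration leaves it $(q-1,\kappa)$-transversal.}
\end{equation}

\begin{definition}[Contract]
The inliers satisfy the \emph{$(J,q,\kappa,\theta)$-contract} if $(\gt;A_{i_1},\dots,A_{i_J})$ is $(q,\kappa)$-transversal for at least a fraction $\theta>0$ of the tuples $(i_1,\dots,i_J)\in\I^J$.
\end{definition}

For rotations and poses the contract has an elementary meaning.

\begin{proposition}[A simplex determines a pose twice]\label{prop:simplex}
In rotation search in $\R^k$, any $k$ linearly independent points are $2$-transversal at every rotation. In registration, any $k+1$ affinely independent points are $2$-transversal at every pose.
\end{proposition}

\begin{proof}
To each pair $i<j$ we attach a linear functional $\phi_{ij}$ on twists. By skew-symmetry, it can be computed from either of the velocities $\xi(a_i)$ and $\xi(a_j)$:
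\begin{align*}
\phi_{ij}(\xi)&=a_i\T\xi(a_j)=-a_j\T\xi(a_i)&&\text{(rotation search)},\\
\phi_{ij}(\xi)&=(a_i-a_j)\T\xi(a_j)=(a_i-a_j)\T\xi(a_i)&&\text{(registration)}.
\end{align*}
If all $\phi_{ij}(\xi)$ vanish, each $\xi(a_j)$ is orthogonal to a basis of $\R^k$ (in rotation search, also use $a_j\T\xi(a_j)=0$). Then all the velocities vanish and $\xi=0$. So for any subspace $V$ we can select $\dim V$ of the functionals that are independent on $V$. The dimension of $A_j\T V$ is at least the number of selected pairs containing $j$. Summing over $j$ gives $2\dim V$.
\end{proof}

Thus, in 3D registration, the $(4,2,\kappa,\theta)$-contract holds when a fraction $\theta$ of the inlier quadruples span a tetrahedron of volume at least $v_0$, with $\kappa$ depending on $v_0$. Suppose the points are drawn independently from a distribution that gives zero mass to planes. By the law of large numbers, for any $\theta<1$ this holds with high probability once $v_0$ is small enough and $|\I|$ is large enough. The same applies to triples in 3D rotation search.

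\para{Cells}
A \emph{cell} is a closed dyadic cube $Q\subset\R^{d_x}$ that meets $\X$, with a chosen point $x_Q\in Q\cap\X$. Its children are the cells inside it of half its side length. A measurement $(y,A)$ is \emph{compatible} with $Q$ if
\[
\|y-A\T x_Q\|\le\cb+\diam Q .
\]
Every inlier is compatible with every cell containing $\gt$. The next lemma, proved in Appendix~\ref{app:count}, bounds the width of a branch-and-bound tree independently of the scale.

\begin{lemma}[Counting compatible cells]\label{lem:count}
Fix $J,q,\kappa$. There is $\eta>0$, and for every $\Lambda>0$ a constant $C$, with the following property. Let $(\bar x;\bar A_1,\dots,\bar A_J)$ be $(q,\kappa)$-transversal, with $\bar x\in\X$ and $\|\bar A_j\|\le1$. Let $\F_j$ be a finite multiset of measurements whose matrices are within $\eta$ of $\bar A_j$, and let $N_j(Q)$ count its members compatible with $Q$. Then, for every $h\in[\cb/\Lambda,\eta]$,
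\[
\sum_{Q:\ \diam Q=h,\ \|x_Q-\bar x\|\le\eta}\ \ \prod_{j=1}^JN_j(Q)^{1/q}\ \le\ C\prod_{j=1}^J|\F_j|^{1/q}.
\]
\end{lemma}

\para{Roots and bins}
Fix an $\eta$ that works in Lemma~\ref{lem:count} for all the parameters $(J-q+t,t,\kappa)$, $1\le t\le q$. The \emph{roots} are the largest cells of diameter at most $\eta$. Partition the unit ball of matrices into a constant number $b$ of \emph{bins} of diameter at most $\eta$. A tuple of bins $(\beta_1,\dots,\beta_J)$ is \emph{admissible} for a root $Q$ if some $(q,\kappa)$-transversal configuration has $\bar x\in Q\cap\X$ and $\bar A_j\in\beta_j$.

The admissible tuples form a finite table that does not depend on the data and is built into the algorithms. Lemma~\ref{lem:count} applies to measurements from admissible bins and cells below the corresponding root. Both algorithms stop at diameter $\Omega(\cb)$, so they visit $O(\ell)$ levels and a constant $\Lambda$ suffices.

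\subsection{Estimation Contract for List-Decodable Estimation}

Suppose we keep a cell only if it is compatible with a measurement from each of $J$ admissible bins. By Lemma~\ref{lem:count}, few cells survive. This alone does not give a fast algorithm, because the adversary can make one family of measurements very large in many cells. Algorithm~1 stops tracking such a family. By~\eqref{eq:drop}, the remaining families still control the search.

\begin{framed}
\noindent{\bf Algorithm 1: List-decodable estimation.}\\
Sample $n'=\lceil C/\alpha\rceil$ measurements uniformly with replacement. For each root $Q$ and each tuple $(\beta_1,\dots,\beta_J)$ admissible for it, let $\F_j$ be the sampled measurements in bin $\beta_j$, and call $\textsc{Search}(Q,(\F_j)_j,q)$.

\medskip\noindent $\textsc{Search}(Q,(\F_j)_j,t)$, working on its own copies of the families:
\begin{enumerate}\itemsep0pt
\item Keep only the measurements compatible with $Q$. If a family is empty, return.
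\item If $\diam Q\le\rho\cb$, add $x_Q$ to the list and return.
\item While some family has $|\F_j|^t>\prod_l|\F_l|$, discard that family and decrease $t$ by one.
\item Call \textsc{Search} on each child of $Q$, with the remaining families and the current $t$.
\end{enumerate}
\end{framed}

\begin{framed}
\begin{theorem}[High-outlier case: estimation contract for Algorithm 1]\label{thm:list}
Fix $J,q,\kappa,\theta,\rho$. Algorithm~1 runs in time $O(\alpha^{-J/q}\ell^{\,q})$. If the inliers satisfy the $(J,q,\kappa,\theta)$-contract, it solves Problem~\ref{prob:list} with probability at least $0.99$. With $O(1/\alpha)$ further operations per hypothesis, the list can be reduced to size $O(\alpha^{-J/q})$.
\end{theorem}
\end{framed}

The proof is short and shows the role of the discarding rule, so we give it here.

\begin{proof}
{\bf (i) The ground truth survives.}
For large $C$, the sample contains $J\lceil6/\theta\rceil$ inliers with probability at least $0.995$. These are independent and uniform in $\I$. Split them into $\lceil6/\theta\rceil$ tuples. With probability at least $1-e^{-6}$, one tuple is $(q,\kappa)$-transversal at $\gt$. Its bins are admissible for a root containing $\gt$. In the corresponding search every family contains an inlier, so no family becomes empty in a cell containing $\gt$. The search therefore reaches a leaf containing $\gt$.

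{\bf (ii) The work is bounded by weights.}
Step~3 never applies when $t=1$, so $t\ge1$ throughout. Define the weight of the current families as $W=\prod_l|\F_l|^{1/t}$. A discarded family has size larger than $W$, so the new weight is less than $(W^t/W)^{1/(t-1)}=W$. After Step~3, every family has size at most the current weight. Hence filtering the families for all children of a call costs $O(W_{\rm in})$, where $W_{\rm in}$ is the weight of that call after Step~1. The total time is $O(n'+\sum W_{\rm in})$.

{\bf (iii) The weights have a small sum.}
Fix one of the $O(1)$ initial calls. Let $E_t$ be the sum of $W_{\rm in}$ over the calls entered with parameter $t$. Applying Lemma~\ref{lem:count} at each level gives $E_q=O(\ell\,n'^{J/q})$.

A call entered with $t<q$ has a unique ancestor that was entered with a larger parameter and left Step~3 with parameter $t$. By~\eqref{eq:drop}, Lemma~\ref{lem:count} applies with exponent $1/t$ to the families leaving that ancestor. At each level, its descendants entered with $t$ therefore have total weight at most a constant times its outgoing weight, which is at most its $W_{\rm in}$. Thus
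\[
E_t\le O(\ell)\sum_{t'>t}E_{t'},\qquad\text{and so}\qquad\sum_tE_t=O(\ell^{\,q}n'^{J/q}).
\]

{\bf (iv) Shortening the list.}
Keep a leaf only if each of the $J$ initial families contains a measurement compatible with it. The leaf from (i) is kept. All leaves have the same diameter, so by Lemma~\ref{lem:count} only $O(n'^{J/q})$ are kept.
\end{proof}

For example, if just four of $n$ correspondences are inliers, and they span a tetrahedron of constant volume, the pose is list-decoded in time $O(n^2\ell^2)$. If $\alpha$ is unknown, we can run the algorithm with the guesses $1/2,1/4,\dots$ in turn. The costs form a geometric series, so a good hypothesis appears within the same time bound.

\subsection{Estimation Contract for Consensus Maximization}

Scoring each hypothesis of Algorithm~1 would cost another factor $1/\alpha$. Algorithm~2 obtains the scores during the search. It discards bins only when they contain no admissible tuple. If the inliers are well spread, such bins hold few of them.

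\begin{framed}
\noindent{\bf Algorithm 2: Consensus maximization.}\\
Sample $n'=\lceil C\alpha^{-1}\log(2/\alpha)\rceil$ measurements uniformly with replacement, and set $\Delta=n'^{\,\delta/2}$. Call \textsc{Count} on each root with the whole sample. Return a recorded point of highest score, or any point if none was recorded.

\medskip\noindent $\textsc{Count}(Q,\F)$, working on its own copy of $\F$:
\begin{enumerate}\itemsep0pt
\item Keep only the measurements compatible with $Q$. Let $N_\beta$ be the number left in bin $\beta$.
\item Let $M(Q)$ be the maximum of $\min_jN_{\beta_j}$ over the tuples admissible for the root above $Q$, or $0$ if there are none.
\item If $|\F|>b\Delta M(Q)$, remove all measurements in the bins with $N_\beta>M(Q)$.
\item If $\F$ is empty, return. If $\diam Q\le\varepsilon\cb$, record $x_Q$ with score $|\F|$. Otherwise call \textsc{Count} on each child of $Q$ with $\F$.
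\end{enumerate}
\end{framed}

\begin{framed}
\begin{theorem}[High-outlier case: estimation contract for Algorithm 2]\label{thm:mc}
Fix $J,q,\kappa$ and $\varepsilon,\delta\in(0,1)$. Algorithm~2 runs in time $O(\alpha^{-J/q-\delta}\ell)$. If the inliers satisfy the $(J,q,\kappa,\theta)$-contract with $\theta\ge1-(\varepsilon\delta/12)^J$, it solves Problem~\ref{prob:mc} with probability at least $0.99$.
\end{theorem}
\end{framed}

The proof is in Appendix~\ref{app:mc}.

\section{Optimality of the Contracts}\label{sec:optimal}

\subsection{The Exponent of an Inlier Distribution}\label{sec:exponent}

Fix a distribution $\D$ on matrices of norm at most one, with support $\Supp$. Define
\[
p(x)=\inf\{J/q:\ (x;A_1,\dots,A_J)\text{ is $q$-transversal for some }A_1,\dots,A_J\in\Supp\},\qquad p=\sup_{x\in\X}p(x).
\]
We say that $\D$ is \emph{identifying} if no nonzero tangent vector at a point of $\X$ is annihilated by every $A\T$, $A\in\Supp$. Equivalently, $p(x)<\infty$ on $\X$.

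Let $Z_1,\dots,Z_e$ be the irreducible components of the real Zariski closure of $\Supp$, and put $r_l(V)=\max_{A\in Z_l}\dim(A\T V)$.

\begin{proposition}[The exponent is attained]\label{prop:LP}
If $\D$ is identifying, the infimum defining $p(x)$ is attained, and
\begin{equation}\label{eq:LP}
p(x)=\min\Big\{\sum_lw_l:\ w\ge0,\ \ \sum_lw_l\,r_l(V)\ge\dim V\ \text{ for all subspaces }V\subset T_x\M\Big\}.\tag{LP}
\end{equation}
In particular, $p(x)$ takes finitely many values, all rational.
\end{proposition}

The proof is in Appendix~\ref{app:LP}. The difficulty is that a finite tuple of matrices can lose rank on special subspaces, whereas the tight constraints of~\eqref{eq:LP} tolerate no loss.

\para{The exponents in Table~\ref{tab}}
The upper bounds on $p$ come from Proposition~\ref{prop:simplex} and, in the planar cases, from minimal sets. For the lower bounds, \eqref{eq:trans} gives
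\[
p\ge\dim V\big/\max_{A\in\Supp}\dim(A\T V)\qquad\text{for every }V\ne0.
\]
In rotation search the whole tangent space has dimension $k(k-1)/2$ and image of dimension at most $k-1$. In registration the two numbers are $k(k+1)/2$ and $k$. In the planar 3D cases, take the twists whose velocity on the plane is normal to it. They form a space of dimension $2$ in rotation search and $3$ in registration, with image of dimension at most $1$.

If $R$ were an unconstrained $3\times3$ matrix, the same reasoning would give $p=3$ and $p=4$. The domain constraint thus halves both exponents.

\subsection{The Optimal List Size}

Suppose that there are $\lceil\alpha n\rceil$ inliers, with matrices drawn independently from $\D$. Let $L^\star$ be the smallest $L$ such that some algorithm, of any running time, solves Problem~\ref{prob:list} with at most $L$ hypotheses and probability at least $0.9$, for every $\gt$ and every adversary.

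\begin{framed}
\begin{theorem}[High-outlier case: optimal list size and running time]\label{thm:opt}
Fix an identifying distribution $\D$ and $\rho>0$. There are $c,C>0$ such that the following hold whenever $\alpha n\ge C$.
\begin{enumerate}\itemsep0pt
\item[(i)] $L^\star\le C\alpha^{-p}$, and Problem~\ref{prob:list} can be solved with probability $0.9$ in time $C\alpha^{-p}\ell^{\,C}$.
\item[(ii)] If $\cb\le c\alpha^2$, and $p(x^\star)=p$ at some point with $\|x^\star\|<M_x$, then $L^\star\ge c\,\alpha^{-p}$.
\end{enumerate}
\end{theorem}
\end{framed}

The proof is in Appendix~\ref{app:opt}. The condition on $x^\star$ only excludes a maximum confined to the boundary of $\X$; in our examples $p(x)$ is constant. Some upper bound on $\cb$ is needed in (ii), since a net of $O(\cb^{-d})$ points is always a valid list.

The adversary in (ii) is explicit. It surrounds each inlier with about $1/\alpha$ outliers that share its matrix and form a lattice, much as repeated texture would. The inlier noise in this construction is independent and uniform on a cube.

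\subsection{The Optimal Exponent for Consensus Maximization}

Problem~\ref{prob:mc} has a single output, so the size of a list gives no lower bound for it. We use the randomized Strong Exponential Time Hypothesis (SETH)~\cite{IP}: for every $\delta'>0$ there is $k$ such that no bounded-error algorithm decides $k$-SAT on $N$ variables in time $2^{(1-\delta')N}N^{O(1)}$. Time here is measured on a word RAM. The hard instances have rational entries with $O(\ell)$ bits.

\begin{framed}
\begin{theorem}[High-outlier case: the exponent of Algorithm 2 is optimal]\label{thm:seth}
Assume SETH. Consider 3D rotation search with $J=3$, or 3D registration with $J=4$, and let $p=J/2$. For every $\delta>0$ there is $\varepsilon>0$ with the following property. For every $\theta<1$ there is $\kappa>0$ such that no algorithm solves Problem~\ref{prob:mc} with probability $0.9$, in time $\alpha^{-p+\delta}\ell^{O(1)}$, on all instances satisfying the $(J,2,\kappa,\theta)$-contract.
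\end{theorem}
\end{framed}

The proof is in Appendix~\ref{app:seth}. Since $\theta$ is chosen after $\varepsilon$, the hard instances can be taken to satisfy the contract of Theorem~\ref{thm:mc}.

\section{Extensions and Open Problems}\label{sec:open}

\para{Constants}
Our constants come from compactness arguments and from enumerating bins, and we have not implemented the algorithms. It remains to be seen whether a version with explicit volume tests outperforms RANSAC at practical inlier rates.

\para{Shorter lists}
We treat the accuracy $\rho$ as a constant. Allowing it to grow with $1/\alpha$ can permit shorter lists. The best trade-off should depend on finer properties of $\D$ than the Zariski closure of its support.

\para{Growing dimension}
The exponent is at least $d/d_y$, so our results do not give efficient algorithms for large pose graphs. They also do not address the low-order moment relaxations tested in~\cite{Carlone}.

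\section{Conclusions}\label{sec:concl}

In fixed dimension, the cost of outlier-robust estimation is governed by a fractional minimal set size $p$, determined by the domain and the geometry of the inliers. It gives the optimal number of hypotheses up to constants, and the optimal time to list them up to logarithms. For rotation search and registration of non-planar scenes it is strictly smaller than the exponent of RANSAC. Under SETH, it is also the exact exponent of approximate consensus maximization for these two problems.

\appendix

\section{Proof of Lemma~\ref{lem:count}: Counting Compatible Cells}\label{app:count}

The configurations allowed in the lemma form a compact set. It therefore suffices to find $\eta$ and $C$ for one configuration. We can then take a finite cover by neighborhoods of half the respective radii, and use the smallest half-radius and the largest constant.

\para{The Brascamp--Lieb datum}
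Embed $\R^{d_x}$ in $\R^D$, $D=d_x+1$, by appending a zero coordinate, and extend each $A\T$ by a zero column. Let $T_0=T_{\bar x}\M$. Let $\Pi_j$ be the orthogonal projector onto $\bar A_j\T T_0$, and let $k_j\le d<D$ be its rank. Indices with $k_j=0$ contribute nothing to~\eqref{eq:trans}. We omit them and use $N_j(Q)\le|\F_j|$ for them.

For the other indices put $T_j=\ker(\Pi_j\bar A_j\T)$ and $w_j=1/q$. Put $w_0=1$. For a subspace $W\subset\R^D$ and $V=W\cap T_0$, the right side of~\eqref{eq:BL} is
\[
\dim W-\dim V+\frac1q\sum_j\dim(\Pi_j\bar A_j\T W)\ \ge\ \dim W-\dim V+\frac1q\sum_j\dim(\bar A_j\T V)\ \ge\ \dim W.
\]
So Fact~\ref{fact:KBL} applies and gives neighborhoods $U_j$. Choose $\eta,c_0>0$ so that:
\begin{itemize}\itemsep0pt
\item for $\|A-\bar A_j\|\le\eta$, the map $\Pi_jA\T$ has rank $k_j$, nonzero singular values at least $c_0$, and kernel in $U_j$;
\item the tangent spaces of $\M$ in $B(\bar x,2\eta)$ lie in $U_0$;
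\item $\operatorname{vol}(\M\cap B(x,h))\ge c_0h^d$ for all $x\in\M\cap B(\bar x,\eta)$ and $h\le\eta$.
\end{itemize}

\para{The varieties}
Associate with $(y,A)\in\F_j$ the affine subspace $\{z:\Pi_jA\T z=\Pi_jy\}$. Translate these subspaces by less than $h$ to make them distinct, and let $H_j$ be their union. Let $H_0=\M$. Then $\deg H_j=O(|\F_j|)$ and $\deg H_0=O(1)$.

If $(y,A)$ is compatible with $Q$, its subspace passes within $(\Lambda+1)h/c_0+h$ of $x_Q$. Set $r=((\Lambda+1)/c_0+3)h$. For $z\in B(x_Q,h)$, the ball $B(z,r)$ contains a disc of radius $h$ in each such subspace, and it contains $\M\cap B(x_Q,h)$. Distinct affine subspaces of equal dimension overlap in measure zero.

The integrand in Fact~\ref{fact:KBL} is therefore at least a constant times $\prod_jN_j(Q)^{1/q}$ on $B(x_Q,h)$. These balls have volume $\Omega(r^D)$ and bounded overlap. Summing over $Q$ proves the lemma.\qed

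\section{Proof of Theorem~\ref{thm:mc}: Contract for Consensus Maximization}\label{app:mc}

\para{Running time}
After Step~3 we have $|\F|\le b\Delta M(Q)$, so processing the children of $Q$ costs $O(\Delta M(Q))$. Since $M(Q)$ is an integer and $J\ge q$,
\[
M(Q)\le M(Q)^{J/q}\le\sum_{\text{admissible }(\beta_j)}\ \prod_jN_{\beta_j}^{1/q}.
\]
By Lemma~\ref{lem:count}, the sum of $M(Q)$ over a level is $O(n'^{J/q})$. The total time is $O(\ell\,n'^{J/q+\delta/2})=O(\alpha^{-J/q-\delta}\ell)$.

\para{Few inliers are discarded}
Follow a path of calls whose cells contain $\gt$. Each time Step~3 applies, it leaves at most $bM(Q)<|\F|/\Delta$ measurements. It therefore applies at most $2/\delta+1\le3/\delta$ times along the path.

The bins removed in one application contain no admissible tuple, since otherwise $M(Q)$ would be larger. Suppose these bins hold a fraction $\lambda$ of $\I$. No $J$-tuple of those inliers is $(q,\kappa)$-transversal at $\gt$, so $\lambda^J\le1-\theta$ and $\lambda\le\varepsilon\delta/12$.

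Let $\I'$ be the set of inliers whose bins are never removed along the path. Then $|\I'|\ge(1-\varepsilon/4)|\I|$, and all sampled members of $\I'$ remain in $\F$ along the path.

\para{The sample is representative}
Consider the following sets of indices: the consensus sets $\{i:\|y_i-A_i\T x\|\le(1+\varepsilon)\cb\}$ for $x\in\X$, and the $2^b$ sets of inliers lying in a union of bins. The former are defined by polynomials of degree two in $(y,A)$, so the whole family has bounded VC dimension.

Let $\mu$ and $\hat\mu$ denote proportions in the data and in the sample. For a family of bounded VC dimension, a sample of size $C\alpha^{-1}\log(2/\alpha)$ is a relative approximation~\cite{HS}. That is, with probability at least $0.99$, every set $E$ of the family satisfies
\[
|\hat\mu(E)-\mu(E)|\le(\varepsilon/4)\max\{\mu(E),\alpha\}.
\]
Recall that $\mu(\I)\ge\alpha$. It follows that $\hat\mu(\I')\ge(1-\varepsilon/2)\mu(\I)>0$, so the path reaches a leaf of score at least $n'\hat\mu(\I')$. The consensus set $E$ of the returned point contains all measurements counted in its score. Hence $\hat\mu(E)\ge(1-\varepsilon/2)\mu(\I)$. Either $\mu(E)\ge\mu(\I)$, or the displayed bound gives $\mu(E)\ge(1-3\varepsilon/4)\mu(\I)$.\qed

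\section{Proof of Proposition~\ref{prop:LP}: The Exponent Is Attained}\label{app:LP}

All subspaces below lie in $T_x\M$. The constraints of~\eqref{eq:LP} have coefficients in $\{0,\dots,d\}$. Hence there are finitely many distinct constraints, and finitely many possible programs. A $q$-transversal tuple from $\Supp$ gives a feasible point of value $J/q$: assign each matrix to a component containing it, with weight $1/q$.

Conversely, let $w_l=n_l/q_0$ be a rational optimal solution, with integers $n_l$ and $q_0$. We construct a transversal tuple of the same value.

A \emph{batch} $\mathcal A$ consists of $n_l$ matrices from $\Supp\cap Z_l$ for each $l$. Define
\[
f(V)=\sum_ln_lr_l(V)-q_0\dim V\ \ge0,\qquad f_{\mathcal A}(V)=\sum_{A\in\mathcal A}\dim(A\T V)-q_0\dim V.
\]
Both functions are integer-valued, and $-q_0d\le f_{\mathcal A}\le f$. For fixed $V$, the equality $\dim(A\T V)=r_l(V)$ holds on a nonempty Zariski-open subset of $Z_l$. Since $Z_l$ is irreducible and $\Supp\cap Z_l$ is dense in it, a single $A\in\Supp\cap Z_l$ attains $r_l$ on any given finite set of subspaces. Consequently,
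\begin{equation}\label{eq:generic}
\text{for any finite set of subspaces, some batch has $f_{\mathcal A}=f$ on that set.}
\end{equation}
The function $g(V)=\dim(A\T V)$ is submodular, meaning that $g(V)+g(W)\ge g(V+W)+g(V\cap W)$. It follows that $f_{\mathcal A}$, $r_l$, and $f$ are submodular too.

\para{Tight subspaces}
Call $V$ \emph{tight} if $f(V)=0$. By submodularity, sums and intersections of tight subspaces are tight. We use the analogue of the socle series of a module. Put $S_0=0$, and let $S_{k+1}$ be the sum of all minimal tight subspaces strictly containing $S_k$. Stop when there are none. The last $S_k$ contains every tight subspace.

Call a batch \emph{good} if $f_{\mathcal A}(S_k)=0$ for all $k$. We claim that a good batch has $f_{\mathcal A}(V)=0$ for \emph{every} tight $V$. Since $f_{\mathcal A}\le f$, it suffices to show $f_{\mathcal A}(V)\ge0$.

First let $S_k\subset V\subsetneq S_{k+1}$. One of the minimal subspaces $E$ defining $S_{k+1}$ is not contained in $V$, and minimality gives $V\cap E=S_k$. Since $f_{\mathcal A}(E)\le0$,
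\[
f_{\mathcal A}(V)\ge f_{\mathcal A}(V+E)+f_{\mathcal A}(S_k)-f_{\mathcal A}(E)\ge f_{\mathcal A}(V+E).
\]
Downward induction on dimension proves the claim for all tight subspaces between $S_k$ and $S_{k+1}$.

For a general tight $V$, put $V_k=V\cap S_k$. Then
\[
f_{\mathcal A}(V_{k+1})\ge f_{\mathcal A}(V_{k+1}+S_k)+f_{\mathcal A}(V_k)-f_{\mathcal A}(S_k)=f_{\mathcal A}(V_k),
\]
by the case just proved. Since $V_0=0$, the claim follows.

\para{Other subspaces}
Group the subspaces according to the values of $\dim V$ and $f(V)$. Give each group the Zariski topology induced by its Grassmannian, and let $\mathcal G$ be the disjoint union of the groups. This is a Noetherian space of Krull dimension less than $d^2$. The \emph{bad set} $\{V:f_{\mathcal A}(V)<f(V)\}$ of a batch is closed in $\mathcal G$, being a finite union of sets defined by vanishing minors.

Choose $N=d^2+q_0d^3$ good batches one at a time. Require that each new bad set contain no irreducible component of $\mathcal G$, nor of any intersection of earlier bad sets. This is possible by applying~\eqref{eq:generic} to the $S_k$ and to one point of each of these finitely many components. An intersection of $j$ bad sets then has dimension less than $d^2-j$ or is empty. So each $V$ is bad for at most $d^2$ batches.

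If $V$ is not tight, then $f(V)\ge1$, and
\[
\sum_{\mathcal A}f_{\mathcal A}(V)\ge(N-d^2)-d^2q_0d=0.
\]
If $V$ is tight, the sum is zero by the claim. The $N\sum_ln_l$ matrices in the batches are therefore $Nq_0$-transversal, and their ratio $J/q$ is $\sum_lw_l$.\qed

\section{Proof of Theorem~\ref{thm:opt}: The Optimal List Size}\label{app:opt}

\para{Upper bound}
By Proposition~\ref{prop:LP}, each $x\in\X$ has a tuple of $J_x$ matrices from $\Supp$ that is $(q_x,2\kappa_x)$-transversal at $x$, with $J_x/q_x\le p$ and $\kappa_x>0$. Cover $\X$ by finitely many open balls $B(x,\kappa_x)$. By repeating the corresponding tuples and appending arbitrary matrices from $\Supp$, we can give them common parameters $J,q$ with $J/q=p$.

Consider the balls of radius $\kappa_x$ around the matrices of these tuples. There are finitely many, and their centers lie in $\Supp$, so all have $\D$-mass at least $2\lambda$ for some $\lambda>0$. If $\alpha n\ge C$, then with probability at least $0.99$ each contains a fraction $\lambda$ of the inliers. The $(J,q,\min_x\kappa_x,\lambda^J)$-contract then holds for every $\gt$. Theorem~\ref{thm:list} gives (i).

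\para{A chain of subspaces}
For (ii), take a rational optimal solution of the dual of~\eqref{eq:LP} at $x^\star$ and clear denominators. This gives an integer $N$ and nonzero subspaces $V_1,\dots,V_u\subset T_{x^\star}\M$, possibly repeated, with
\begin{equation}\label{eq:chain}
\sum_k\dim V_k=pN,\qquad \sum_kr_l(V_k)\le N\quad\text{for all }l.
\end{equation}
Replace two incomparable subspaces by their sum and intersection, and omit zero subspaces. This preserves~\eqref{eq:chain}, by submodularity, and strictly increases $\sum_k(\dim V_k)^2$. So we may assume $V_1\subset\dots\subset V_u$. Since $\D$ is identifying, $r_l(V_1)\ge1$ for some $l$, and hence $u\le N$.

\para{The candidate ground truths}
Let $h$ be the largest integer with $h^N\le c_1/\alpha$, for a small constant $c_1$. We may assume $h\ge1$, since otherwise (ii) is trivial. Choose an orthonormal basis $e_1,e_2,\dots$ of $V_u$ in which each $V_k$ is spanned by an initial segment. Put $s_i=h^{\#\{k:\,e_i\in V_k\}}$, so that $h^N\ge s_1\ge s_2\ge\cdots$. Consider the vectors
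\[
z=3\rho\cb\sum_it_ie_i,\qquad t_i\in\{0,\dots,s_i-1\}.
\]
There are $\prod_is_i=h^{pN}=\Omega(\alpha^{-p})$ of them, and each has norm $O(\cb/\alpha)$.

Near $x^\star$, the manifold $\M$ is a graph over its tangent space. Let $x(z)=x^\star+z+O(\|z\|^2)$ be the point above $z$. If $\cb\le c\alpha^2$ with $c$ small, then $x(z)\in\X$, and the correction is a normal vector of norm at most $\cb$. The points $x(z)$ are at mutual distance at least $3\rho\cb$.

\para{Each measurement sees few values}
Fix $A\in\Supp$. Call $i$ a \emph{pivot} if $A\T e_i$ is not in the span of the earlier vectors $A\T e_{i'}$, and let $u_i$ be the corresponding Gram--Schmidt unit vector. The coordinate of $A\T z$ along $u_i$ involves only the $t_{i'}$ with $i'\ge i$, so it is $O(\cb s_i)$. Thus all the points $A\T x(z)$ lie within $\cb$ of a box with one side of length $O(\cb s_i)$ for each pivot $i$. Exactly $\dim(A\T V_k)$ pivots have $e_i\in V_k$. By~\eqref{eq:chain},
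\[
\prod_{i\text{ pivot}}s_i=h^{\sum_k\dim(A\T V_k)}\le h^N.
\]

\para{The adversary}
For each inlier matrix $A$, take a cubic lattice in $\R^{d_y}$ with spacing $\cb/\sqrt{d_y}$ and an independent uniform shift. Output $(y,A)$ for every lattice point $y$ within $\cb$ of some $A\T x(z)$. By the previous step there are $O(h^N)$ such points, which is at most $1/(2\alpha)$ for small $c_1$. Since $\lceil\alpha n\rceil\le2\alpha n$, at most $n$ measurements are produced. Pad the data with copies of $(0,0)$.

If $\gt=x(z)$, declare the lattice point nearest to $A\T\gt$ to be the inlier. Its noise is uniform on a cube and has norm at most $\cb$. The data are thus valid for every $z$, and their distribution does not depend on $z$. A hypothesis is within $\rho\cb$ of at most one $x(z)$. Averaging over $z$, a list of size $L$ succeeds with probability at most $L/h^{pN}$. Hence $L^\star\ge0.9\,h^{pN}$.\qed

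\section{Proof of Theorem~\ref{thm:seth}: Hardness of Consensus Maximization}\label{app:seth}

Write a 3D twist as $\xi=(\omega,v)\in\R^d$, with velocity $\xi(a)=\omega\times a+v$. In rotation search $v$ is absent, and we set $(d,r)=(3,2)$. In registration we set $(d,r)=(6,3)$. In both cases $p=d/r$.

We store a Boolean assignment in the digits of a twist. Slightly perturbing the point $a$ shifts copies of these digits into empty positions. A single measurement can then read any $k$ chosen digits in full.

We may assume $\delta\le1/2$. Put $\gamma=\delta/20$, and let $k$ be given by SETH for $\delta'=\delta/4$.

\para{Digit positions}
For large $u$ there is $P\subset\{0,\dots,u-1\}$ with $|P|\ge(1-\gamma)u\ge k$ such that every $k$-subset $K\subset P$ has an integer shift $\sigma=\sigma_K\in[1,\gamma u]$ with
\begin{equation}\label{eq:shift}
\big(K+\{\pm\sigma,\pm2\sigma\}\big)\cap P=\emptyset.
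\end{equation}
To see this, omit each position independently with probability $\gamma/2$. Fix a $k$-subset $K$ of $\{0,\dots,u-1\}$. The set $K+\{\pm\sigma,\pm2\sigma\}$ meets the corresponding set for at most $16k^2$ other shifts. So $\Omega(u)$ shifts have pairwise disjoint sets. Each of these satisfies~\eqref{eq:shift} independently, with probability at least $(\gamma/2)^{4k}$. All of them fail with probability $e^{-\Omega(u)}$. A union bound over at most $u^k$ sets $K$, and the law of large numbers for $|P|$, give $P$.

Fix $u$ and $P$. Let $T=1+\binom{|P|}{k}$ and $\varepsilon=1/(8T)$. Given $\theta$, fix an integer $G\ge\max\{8,3/(1-\theta)\}$. Constants below may depend on all these choices.

\para{Encoding an assignment}
Take a $k$-SAT formula on $N$ variables, with $N$ large. Let $B=2^{\lceil N/(d|P|)\rceil}$. After adding dummy variables, identify assignments with families of digits $\xi_s=(\omega_s,v_s)\in\{0,\dots,B-1\}^d$, $s\in P$. Set
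\[
H=3GB,\qquad z=26GH+1,\qquad Z=z^u,\qquad\tau=Z^{-5},\qquad\cb=\tau Z^{-2}.
\]
Every integer vector has a unique base-$z$ expansion whose digits have entries of absolute value at most $13GH$. An assignment is encoded by $\xi=\sum_{s\in P}z^s\xi_s$.

For $g\in\{1,\dots,G\}^3$ and a $k$-subset $K\subset P$ with shift $\sigma$, let $a=g+z^{-\sigma}e_1+z^{-2\sigma}e_2$, where $e_1,e_2$ are coordinate vectors. Then
\begin{equation}\label{eq:digits}
z^{2\sigma}\xi(a)=\sum_{s\in P}\Big(z^{s+2\sigma}\,\xi_s(g)+z^{s+\sigma}\,\omega_s\times e_1+z^s\,\omega_s\times e_2\Big).
\end{equation}
For $s\in K$, condition~\eqref{eq:shift} shows that each of the positions $s+2\sigma$, $s+\sigma$, $s$ receives only one term. These three terms determine $\xi_s$. There are no carries in~\eqref{eq:digits} whenever the $\xi_s$ are integer vectors with
\begin{equation}\label{eq:bounded}
\|\omega_s\|_\infty\le2H,\qquad\|v_s\|_\infty\le5GH,
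\end{equation}
since each position then has magnitude at most $9GH+4H\le13GH$.

\para{The instance}
There are $m=TG^3$ classes of measurements. A class has a point $a$ and a shift $\sigma$. It contains the correspondence $(a,\ a+\tau z^{-2\sigma}Y)$ for each \emph{allowed} integer vector $Y$ with $\|Y\|_\infty\le z^{u+2\sigma}$.
\begin{itemize}
\item The \emph{format class} of $g$ has $a=g$ and $\sigma=0$. It allows the $Y$ whose digits vanish outside $P$ and have magnitude at most $H$.
\item The class $(K,g)$ has $a$ and $\sigma$ as above. It allows $Y$ if, for $s\in K$, the digits of $Y$ at $s+2\sigma,s+\sigma,s$ are those of~\eqref{eq:digits} for some partial assignment $(\xi_s)_{s\in K}$ satisfying every clause whose variables are all stored in $K$.
\end{itemize}
In rotation search we also require $Y\T a=0$, so that two coordinates of $Y$ determine the third. Dividing all lengths by $2G$ puts the points $a$ in the unit ball and changes nothing else.

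The instance has
\[
n=O\big(B^{ru(1+2\gamma)}\big)=O\big(2^{N(1+2\gamma)/((1-\gamma)p)}\big)
\]
measurements. It can be built within this bound times $N^{O(1)}$, by enumerating $Y$ and decoding its digits. If a class is empty the formula is unsatisfiable, by the next paragraph. Otherwise set $\alpha=m/n$. Note that $\ell=O(N)$.

\para{Completeness}
Let $\xi$ encode a satisfying assignment. Let $\gt$ be the pose $R=\exp(\tau[\omega]_\times)$, $t=\tau v$, where $[\omega]_\times$ is the cross-product matrix. For any twist of norm $O(Z)$ and any bounded $a$,
\begin{equation}\label{eq:lin}
Ra+t-a=\tau\xi(a)+O(\tau^2Z^2)=\tau\xi(a)+O(\cb/Z).
\end{equation}
In every class $Y=z^{2\sigma}\xi(a)$ is allowed, so $\gt$ fits one measurement per class within $\cb$. Take these $m$ measurements as the inliers.

As $N\to\infty$, the pose $\gt$ tends to the identity and the inlier points tend to the grid points, each of which is used $T$ times. Degeneracy of a $J$-tuple of points is the vanishing of a determinant of degree $3$. By the Schwartz--Zippel lemma, at most a fraction $3/G\le1-\theta$ of the $J$-tuples of grid points are degenerate. By Proposition~\ref{prop:simplex} and openness, the $(J,2,\kappa,\theta)$-contract holds for large $N$, with $\kappa>0$ independent of $N$.

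\para{Soundness}
Suppose a pose fits $(1-\varepsilon)m$ measurements within $2\cb$. The values in a class are at least $\tau/Z>4\cb$ apart, so the pose fits at most one per class. It therefore misses at most $\varepsilon m=G^3/8$ classes. Since $(G-1)^2G>3G^3/8$, for some $g$ it fits the format classes of $g$, $g+e_1$, and $g+e_2$. Let $Y_0,Y_1,Y_2$ be the corresponding vectors.

Subtracting these three relations gives $(R-I)e_i=O(\tau Z)$ for $i=1,2$. Hence $R-I$ and $t$ are $O(\tau Z)$. So the pose comes from a real twist $\xi'$ of norm $O(Z)$, and~\eqref{eq:lin} gives
\[
\omega'\times e_i=Y_i-Y_0+O(Z^{-2})\quad(i=1,2),\qquad v'=Y_0-\omega'\times g+O(Z^{-2}).
\]
Up to sign, every coordinate of $\omega'$ is a coordinate of $\omega'\times e_1$ or $\omega'\times e_2$. It follows that $\xi'=\xi+O(Z^{-2})$, where $\xi=\sum_{s\in P}z^s\xi_s$ has integer digits satisfying~\eqref{eq:bounded}. (In rotation search, $v'=v=0$.)

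Now fix a $k$-subset $K\subset P$. The pose fits some class $(K,g')$, with point $a$ and vector $Y$. The integer vectors $z^{2\sigma}\xi(a)$ and $Y$ differ by $O(z^{2\sigma}Z^{-2})=O(1/Z)$, so they are equal. Comparing digits in~\eqref{eq:digits} shows that $(\xi_s)_{s\in K}$ is a valid partial assignment satisfying all clauses stored in $K$. Every clause is stored in some $K$, so the formula is satisfiable.

\para{Running time}
Given an algorithm as in the theorem, run it on the instance for its stated time, and accept if its output fits $(1-\varepsilon)m$ measurements within $2\cb$. This decides the formula with bounded error. Since $p-\delta\ge1$, the total time is at most $2^{\nu N}N^{O(1)}$, where
\[
\nu=\Big(1-\frac\delta p\Big)\frac{1+2\gamma}{1-\gamma}\le\Big(1-\frac\delta2\Big)\Big(1+\frac\delta5\Big)\le1-\frac\delta4 .
\]
This contradicts the choice of $k$.\qed

\end{document}
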